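# Approximating Submodular Functions Everywhere with a Nearly Linear Number of Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a monotone submodular function $f$ on $n$ elements is available through a value oracle. We wish to make few queries and afterwards estimate $f(S)$ for *every* set $S$. Goemans, Harvey, Iwata and Mirrokni achieved the factor $O(\sqrt n\log n)$ with polynomially many queries. Cohavi and Dobzinski achieved the same factor with $\tilde O(n^{3/2})$ queries, and left open whether $\tilde O(n)$ queries suffice.

We give two algorithms that make $\tilde O(n)$ queries. The first is deterministic. For any fixed $\epsilon>0$, it finds the square root of a linear function that approximates $f$ within $(1+\epsilon)\sqrt n$, using $O(n\log^3 n)$ queries. The second is randomized and achieves the factor $O(\sqrt{n/\log n})$.

The second factor matches the lower bound of Svitkina and Fleischer, which holds for any polynomial number of queries. Any finite factor requires $\Omega(n)$ queries. Thus one algorithm attains both the best factor, up to a constant, and the best number of queries, up to a polylogarithmic factor.

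## 1 Introduction

Write $[n]=\{1,\dots,n\}$. For a function $f:2^{[n]}\to\mathbb R_+$, the *marginal value* of a set $X$ over a set $B$ is
$$f(X\mid B)=f(X\cup B)-f(B).$$
We abbreviate $\{i\}$ to $i$. The function $f$ is *monotone* and *submodular* when
$$f(i\mid B)\ \ge\ f(i\mid B')\ \ge\ 0\qquad\text{for all } B\subseteq B'\subseteq[n],\ i\in[n].$$
A *query* names a set $S$ and is answered by $f(S)$. We assume $f(\emptyset)=0$, since otherwise one can approximate $f-f(\emptyset)$ and add $f(\emptyset)$ back. The symbol $\log$ denotes the binary logarithm, and $\tilde O$ hides powers of $\log n$. Arithmetic operations have unit cost.

### 1.1 Background

Monotone submodular functions model costs with economies of scale and valuations with diminishing returns. Such a function has $2^n$ values, and each may be expensive to obtain. It is therefore useful to have a compact surrogate that can be built once and then consulted freely. Surrogates of this kind serve as sketches of bidders' valuations [1] and as substitutes for $f$ in constrained optimization [8, 10, 11]. In both uses one cares about the accuracy of the surrogate and about the number of queries spent on building it.

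### 1.2 Contributions

We study the problem of Goemans, Harvey, Iwata and Mirrokni [8], keeping track of both quantities.

**Problem 1** *After at most $Q$ queries to a monotone submodular function $f$, output a function $\hat f$ that can be evaluated without further queries and satisfies $\hat f(S)\le f(S)\le\alpha\hat f(S)$ for all $S\subseteq[n]$. Which pairs $(\alpha,Q)$ can be achieved?*

The main theorem of [8] gives $\alpha=O(\sqrt n\log n)$ and $Q=\mathrm{poly}(n)$. We prove the following.

- A deterministic algorithm achieves $\alpha=(1+\epsilon)\sqrt n$ with $Q=O(n\epsilon^{-3}\log^3(n/\epsilon))$ (Theorem 4). As in [8], its output is *root-linear*: $\hat f(S)=\sqrt{\sum_{i\in S}c_i}$ for some $c\ge0$.
- A randomized algorithm achieves $\alpha=O(\sqrt{n/\log n})$ with $Q=\tilde O(n)$ (Theorem 10). With probability at least $1-1/n$, its guarantee holds for all sets simultaneously.

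In both cases $\hat f$ is constructed and evaluated in polynomial time. The second statement is our main result. Section 6 shows that its factor is optimal up to a constant and its query bound is optimal up to a polylogarithmic factor. It also shows that no root-linear function can guarantee a factor below $\sqrt n$.

The second algorithm's output need not be submodular. Its constants are large, and we have not tried to optimize the exponent of $\log n$ in its query bound.

### 1.3 Related work

Goemans et al. [8] used John's theorem to show that a root-linear $\sqrt n$-approximation always exists. Their algorithm essentially attains this factor for matroid rank functions, and loses a further $O(\log n)$ in general. Svitkina and Fleischer [16] sharpened the lower bound of [8] to $\Omega(\sqrt{n/\log n})$.

The closest work on the number of queries is by Cohavi and Dobzinski [5]. They obtain the factor $O(\sqrt n\log n)$ with $O(n^{3/2}\log^3n)$ queries, and with $O(n\log^2n)$ queries for matroid rank functions. After their Corollary 3.4 they leave open whether $\tilde O(n)$ queries suffice in general. Each of our algorithms answers this question. We know of no published factor better than $O(\sqrt n\log n)$ for the general problem. Bounds that depend on curvature appear in [11]. When only the size of $\hat f$ is restricted, the problem is a different one; see [1, 2].

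Our proofs borrow several ideas.

- The first algorithm approximates the optimality condition of the proportionally fair point of a polymatroid, which is Fujishige's lexicographically optimal base [7]. Approaching this base by repeatedly sorting loads and adding a greedy vertex is familiar from tree packing and densest subgraph algorithms; see [9].
- Locating a changed coordinate of a greedy vertex by bisection is a technique of Chakrabarty, Lee, Sidford and Wong [4]. A related search is used for matroids in [5].
- Svitkina and Fleischer [16] gain a factor $\sqrt{\log n}$ in submodular optimization by finding samples that overlap an unknown set unusually well. The same phenomenon underlies our second algorithm.
- The word *container* and the use of small fingerprints come from [3, 15]. The counting argument in Lemma 6 follows the sampling lemma of Karger, Klein and Tarjan [12]. Lemma 7 uses the chain-rule argument of correlation rounding [14]. Splitting the ground set by singleton values follows [1, 5].

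### 1.4 Algorithmic Approach

Suppose that a point $x$ in the polymatroid of $f$ satisfies $\sum_i z_i/x_i\le n$ for every point $z$ of the polymatroid. By Cauchy–Schwarz, the weights $c_i=f(i)x_i$ then give a root-linear $\sqrt n$-approximation. We find such a point approximately by averaging many greedy vertices. A full vertex costs $n$ queries, so we keep only lower estimates of its coordinates and refresh them when they have become too small.

To go below $\sqrt n$, let $k$ be a small multiple of $\log n$ and let $\beta=\sqrt{n/k}$. For every set $S$ with $f(S)\le1$, we want our queries to prove that $f(S)=O(\beta)$. The point $x$ reduces this task to sets of size at most $k\beta$. For such a set it is enough to exhibit sets $A,R_1,R_2,\dots$ of total value $O(\beta)$ such that each element of $S$ has marginal value about $1/k$ over some $A\cup R_j$.

Sampling produces $2^{O(k)}$ candidates for these sets, which we call containers. Tabulating all marginal values over all containers would take $n^{1+\Omega(1)}$ queries. Instead, we repeatedly replace the containers by cheaper ones, looking only at samples, and merge those that are useful for many elements. This leaves polylogarithmically many sets to tabulate.

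## 2 Mathematical Preliminaries

**Marginal values and spans.** For $\theta\ge0$, the *$\theta$-span* of a set $B$ is
$$\mathrm{sp}_\theta(B)=\{i\in[n]: f(i\mid B)\le\theta\}.$$
The following facts are immediate from monotonicity and submodularity.

(P1) The quantity $f(X\mid B)$ is monotone, submodular and subadditive in $X$, and non-increasing in $B$. Hence $\mathrm{sp}_\theta(B)$ grows with $B$ and with $\theta$.

(P2) If $W\subseteq\mathrm{sp}_\theta(B)$, then $f(W\mid B)\le\theta|W|$.

(P3) If $B_q\supseteq A\cup\{i_1,\dots,i_{q-1}\}$ for $q=1,\dots,s$, then $\sum_q f(i_q\mid B_q)\le f(\{i_1,\dots,i_s\}\mid A)$.

**Polymatroids.** Write $x(S)=\sum_{i\in S}x_i$ and
$$P_f=\{x\in\mathbb R^n_+: x(S)\le f(S)\text{ for all }S\subseteq[n]\}.$$
The *greedy vector* $y$ of an ordering of $[n]$ has $y_i=f(i\mid\text{the predecessors of }i)$. We use Edmonds' theorem [6] in the following form.

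(P4) Every greedy vector lies in $P_f$. It maximizes over $P_f$ any linear function whose coefficients are non-negative and non-increasing along the ordering. In particular, for each $S$ some $z\in P_f$ has $z(S)=f(S)$.

**Chernoff bounds.** Let $\xi$ be a sum of independent 0-1 random variables.

(P5) If $\mathrm E[\xi]\le\mu$, then $\Pr[\xi>2\mu]\le e^{-\mu/3}$. If $\mathrm E[\xi]=\mu$, then $\Pr[\xi<\mu/2]\le e^{-\mu/8}$.

**Thin sets.** We need a relaxed version of the statement that a set has small value.

**Definition 1** *Let $u,\theta\ge0$. A set $X$ is $(u,\theta)$-thin over $A$ if $f(W\mid A)\le u+\theta|W|$ for all $W\subseteq X$.*

Thinness is preserved when $X$ shrinks and when $A$, $u$ or $\theta$ grows. By (P2), the set $\mathrm{sp}_\theta(T)$ is $(f(T),\theta)$-thin over $\emptyset$.

**Lemma 1** *Let $X$ be $(u,\theta)$-thin over $A$, and let $\sigma=\theta+\delta$ with $\delta>0$. Suppose that $i_1,\dots,i_s\in X$ satisfy $f(i_q\mid B_q)>\sigma$, where the sets $B_q$ are as in (P3). Then $s\le u/\delta$ and $\sum_q f(i_q\mid B_q)\le u\sigma/\delta$.*

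**Proof.** By (P3) and thinness, $s\sigma\le\sum_qf(i_q\mid B_q)\le u+\theta s$. Hence $s\le u/\delta$, and the sum is at most $u+\theta u/\delta=u\sigma/\delta$. □

## 3 Balanced Points and Root-Linear Approximations

In this section we assume that $f(i)>0$ for all $i$. An element with $f(i)=0$ affects no value of $f$, so it can be set aside and given the weight $c_i=0$.

### 3.1 Balanced points

**Definition 2** *A positive vector $x\in P_f$ is $\lambda$-balanced if $\sum_i z_i/x_i\le\lambda n$ for all $z\in P_f$.*

**Lemma 2** *Let $x$ be $\lambda$-balanced.*

*(a) The weights $c_i=f(i)x_i$ satisfy $\sqrt{c(S)}\le f(S)\le\sqrt{\lambda n}\,\sqrt{c(S)}$ for all $S$.*

*(b) For every $t>0$, we have $f(\{i:x_i\le t\})\le\lambda nt$.*

**Proof.** Since $f(i)\le f(S)$ for $i\in S$, we have $c(S)\le f(S)\,x(S)\le f(S)^2$. Next choose $z\in P_f$ with $z(S)=f(S)$. By Cauchy–Schwarz and $z_i\le f(i)$,
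$$f(S)^2\le\Big(\sum_{i\in S}\frac{z_i}{x_i}\Big)\Big(\sum_{i\in S}z_ix_i\Big)\le\lambda n\,c(S).$$
If $S=\{i:x_i\le t\}$, the same choice of $z$ gives $f(S)\le t\sum_{i\in S}z_i/x_i\le\lambda nt$. □

### 3.2 Computing a balanced point

Let $0<\epsilon\le1/2$ and $r=1+\epsilon$. The algorithm in Figure 1 keeps a load vector $L$, a time $t$ and a rate vector $s$. The *height* of $i$ is $e_i=\lfloor\log_rL_i\rfloor$, and the elements of one height form a *class*. We order the elements by increasing height, breaking ties by index, and let $y$ be the greedy vector of the current ordering.

The algorithm does not store $y$. For an interval $I$ of the ordering, $y(I)$ is the difference between the values of two prefixes, so two queries determine it. If $y(I)>r\,s(I)$, then one of the two halves of $I$ satisfies the same inequality. Bisection therefore finds an $i\in I$ with $y_i>rs_i$ using $O(\log n)$ queries.

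> **Algorithm Balance**
>
> Set $t\leftarrow n$. For all $i$, set $L_i\leftarrow f(i)$ and $s_i\leftarrow\epsilon f(i)/n$. Then repeat:
>
> 1. While some class $C$ has $y(C)>r\,s(C)$, find $i\in C$ with $y_i>rs_i$ and set $s_i\leftarrow y_i$.
> 2. If $\sum_i s_i/L_i\le r^3n/t$, return $x=L/t$.
> 3. Let $\Delta=\epsilon^2t/(2n)$. Set $L\leftarrow L+\Delta s$ and $t\leftarrow t+r\Delta$.
> 4. For each $i$ whose height has just changed, reset $s_i\leftarrow\epsilon f(i)/n$.

Figure 1: Computing a balanced point.

**Proposition 3** *Balance runs in time polynomial in $n$ and $1/\epsilon$, makes $O(n\epsilon^{-3}\log^3(n/\epsilon))$ queries, and returns a $(1+\epsilon)^5$-balanced point.*

**Proof.** *Invariants.* We claim that throughout Steps 1 and 2,
$$\frac{\epsilon f(i)}n\le s_i\le\max\Big\{y_i,\frac{\epsilon f(i)}n\Big\},\qquad L\in tP_f,\qquad L_i\ge\frac{\epsilon t f(i)}{2n}.\tag{1}$$
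The vector $(f(i)/n)_i$ lies in $P_f$, so (1) holds initially. Step 1 preserves it.

Heights never decrease. So if Step 3 leaves the height of $i$ unchanged, then $i$ gains no predecessor and $y_i$ does not decrease. All other rates are reset in Step 4. This proves the first invariant. That invariant gives $s\le y+\epsilon(f(i)/n)_i\in rP_f$, so Step 3 preserves the second. The third is preserved because $s_i\ge\epsilon f(i)/n$ and $r\le2$.

By (1) we have $s_i\le f(i)$, and therefore
$$\Delta s_i\le\epsilon L_i.\tag{2}$$
In particular, Step 3 raises each height by at most one.

*The output.* Suppose that the algorithm returns, and let $z\in P_f$. Using (P4) and the exit condition of Step 1,
$$\sum_i\frac{z_i}{L_i}\le\sum_iz_ir^{-e_i}\le\sum_iy_ir^{-e_i}\le r\sum_is_ir^{-e_i}\le r^2\sum_i\frac{s_i}{L_i}\le\frac{r^5n}t.$$
So $x=L/t\in P_f$ is $r^5$-balanced.

*The number of iterations.* Let $\Psi=\sum_i\ln(L_i/f(i))$, which is initially $0$. For $0\le\xi\le\epsilon$ we have $\ln(1+\xi)\ge\xi/r$. By (2) and the failure of the test in Step 2, Step 3 increases $\Psi$ by at least $r^2n\Delta/t$. It increases $\ln t$ by at most $r\Delta/t$. Hence $\Psi\ge rn\ln(t/n)$ at all times.

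On the other hand, $L_i\le tf(i)$ gives $\Psi\le n\ln t$. Together these bounds yield
$$\ln t\le 2\epsilon^{-1}\ln n.\tag{3}$$
Step 3 multiplies $t$ by at least $1+\epsilon^2/(2n)$, so it is executed $O(n\epsilon^{-3}\log n)$ times.

*The number of queries.* Since $f(i)\le L_i\le tf(i)$, Eq. (3) shows that each element changes height $O(\epsilon^{-2}\log(n/\epsilon))$ times. While its height is fixed, its rate is raised at most $\log_r(n/\epsilon)=O(\epsilon^{-1}\log(n/\epsilon))$ times, at the cost of one bisection each time. These queries are within the stated bound.

To test the condition of Step 1, we store the values of the distinct sets $\{i:e_i\le e\}$, $e\in\mathbb Z$. Initially this takes at most $n$ queries. An element that moves from height $e$ to $e+1$ alters only the set with index $e$. Thus one query per change of height keeps these values current. □

Running Balance with $\epsilon/5$ in place of $\epsilon$ and applying Lemma 2(a), we obtain our first result.

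**Theorem 4** *Let $n\ge2$ and $0<\epsilon\le1$. For any monotone submodular $f$, a root-linear function that approximates $f$ everywhere within $(1+\epsilon)\sqrt n$ can be computed deterministically with $O(n\epsilon^{-3}\log^3(n/\epsilon))$ queries, in time polynomial in $n$ and $1/\epsilon$.*

## 4 Covering Spans by Few Sets

This section proves the following proposition, on which the randomized algorithm rests.

**Proposition 5** *There are absolute constants $\gamma>0$ and $n_0$ for which the following holds. Let $n\ge n_0$, let $w\ge1$ and $K\ge2$ be integers with $K^w\le n^\gamma$, and let $n^{1/3}\le a\le\sqrt n$. For a certain integer $H=O(w\log K)$ that depends only on $w$ and $K$, put*
$$\ell=\frac n{Ka},\qquad\eta=\frac1{2wH}.$$
*A randomized polynomial-time algorithm makes at most $n$ queries and outputs a set $A$ and a family $\mathcal R$ of $O(K^3H^{33})$ sets, with $\emptyset\in\mathcal R$. For each fixed $T$ with $f(T)\le1$, with probability at least $1/2$ there is a subfamily $\mathcal R'\subseteq\mathcal R$ such that*
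$$f(A)+\sum_{R\in\mathcal R'}f(R\mid A)\le55a\qquad\text{and}\qquad\Big|\mathrm{sp}_\eta(T)\setminus\bigcup_{R\in\mathcal R'}\mathrm{sp}_{1/w}(A\cup R)\Big|\le1000\,\ell.\tag{4}$$

The algorithm does not know $T$. Sections 4.1 and 4.2 provide its two tools, Section 4.3 describes it, and Section 4.4 analyzes it.

### 4.1 Containers

The procedure $\mathrm{Containers}(A,Z;j,t,g,m)$ takes sets $A$ and $Z$, positive integers $j,t,g$, and a number $m>0$. For each $q=1,\dots,j$, it draws $t$ independent uniform elements of $[n]$. Those that lie in $Z$ form the *block* $G_q$. Then, for every $d\in\mathbb Z_{\ge0}^j$ with $\sum_qd_q\le2g$, it sets $Y^0=\emptyset$ and
$$Y^q=Y^{q-1}\cup\{i\in G_q: f(i\mid A\cup Y^{q-1})\le d_qm/g\},\qquad q=1,\dots,j,$$
and outputs the *container* $Y^j$. Containers from different vectors $d$ count as different, even if they are equal as sets.

**Lemma 6** *(a) There are $\binom{j+2g}{2g}$ containers, and each container $Y$ has $f(Y\mid A)\le2m\max_q|G_q|$.*

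*(b) Let $X\subseteq Z$ be a fixed set that is $(u,\theta)$-thin over $A$, and let $\sigma=\theta+\delta$ with $\delta>0$. If $u\sigma/\delta\le m$ and $\min\{j,u/\delta\}\le g$, then*
$$\mathrm E\Big[\min_Y|X\setminus\mathrm{sp}_\sigma(A\cup Y)|\Big]\le\frac{un}{\delta jt}.$$

**Proof.** The number of vectors $d$ is as stated. By (P2), passing from $Y^{q-1}$ to $Y^q$ adds at most $|G_q|d_qm/g$ to the value over $A$. Summing over $q$ proves (a).

For (b), we choose $d_1,d_2,\dots$ in turn. Call block $q$ *active* if some $i\in X\cap G_q$ has $f(i\mid A\cup Y^{q-1})>\sigma$. In that case let $\mu_q$ be the largest of these marginal values, and put $d_q=\lceil\mu_qg/m\rceil$. This choice ensures $X\cap G_q\subseteq Y^q$. For an inactive block put $d_q=0$.

Apply Lemma 1 to the elements that attain the maxima $\mu_q$. It shows that $\sum\mu_q\le m$ and that at most $\min\{j,u/\delta\}\le g$ blocks are active. Hence $\sum_qd_q\le2g$, and $d$ defines a container $Y$.

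Now reveal the $jt$ draws one at a time. During block $q$, let $B$ be the union of $A$, $Y^{q-1}$ and the hits seen so far in this block, where a draw is a *hit* if it lies in $X\setminus\mathrm{sp}_\sigma(B)$. The set $B$ is determined by the earlier draws. A block that contains a hit is active, so its hits belong to $Y^q$. It follows that $B$ always contains all earlier hits and is contained in $A\cup Y$.

By Lemma 1 there are at most $u/\delta$ hits. Given the earlier draws, a draw is a hit with probability $|X\setminus\mathrm{sp}_\sigma(B)|/n$. In every outcome this quantity is at least $|X\setminus\mathrm{sp}_\sigma(A\cup Y)|/n$. Taking expectations and summing over the draws gives
$$\frac{jt}{n}\,\mathrm E\big[|X\setminus\mathrm{sp}_\sigma(A\cup Y)|\big]\le\frac u\delta.\qquad\square$$

### 4.2 Random contraction

The set $\mathrm{sp}_\eta(T)$ may meet the spans of many containers. The next lemma shows that, once a random selection of containers has been added to $A$, these intersections are very thin on average.

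**Lemma 7** *Fix sets $A,T,Y_1,\dots,Y_N$ and numbers $\sigma,\eta\ge0$. Select each index $\nu$ independently with probability $\pi_\nu$. Let $B_\nu$ be the union of $A$ and the selected sets of index less than $\nu$. Put $A'=B_{N+1}$ and*
$$u_\nu=f(T\mid B_\nu)-f(T\mid B_\nu\cup Y_\nu)\ge0.$$
*Then $\sum_\nu\pi_\nu\mathrm E[u_\nu]\le f(T)$. Moreover, $\mathrm{sp}_\eta(T)\cap\mathrm{sp}_\sigma(A\cup Y_\nu)$ is $(u_\nu,\sigma+\eta)$-thin over $A'$ for every $\nu$.*

**Proof.** The sum of $u_\nu$ over the selected indices telescopes to $f(T\mid A)-f(T\mid A')\le f(T)$. The selection of $\nu$ is independent of $u_\nu$, so taking expectations gives the first claim.

For the second, let $\phi=f(\cdot\mid B_\nu)$, so that $u_\nu=\phi(T)+\phi(Y_\nu)-\phi(T\cup Y_\nu)$. Let $W$ be a subset of the intersection. By submodularity, monotonicity and (P2),
$$\phi(W)+\phi(T\cup Y_\nu)\le\phi(W\cup T)+\phi(W\cup Y_\nu)\le\phi(T)+\eta|W|+\phi(Y_\nu)+\sigma|W|.$$
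Thus $f(W\mid A')\le\phi(W)\le u_\nu+(\sigma+\eta)|W|$. □

### 4.3 The covering algorithm

**Parameters.** Fix an integer $C_0$ that is at least $256h^{32}16^{1-h}$ and at least $16h^82^{-h/2}$ for every integer $h\ge1$. Let
$$D=C_0K^3,\qquad H=\lceil16w\log(8D)\rceil.$$
The algorithm has levels $h=1,\dots,H$. The thresholds for spans are
$$\delta_h=\frac1{4wh^2},\qquad\theta_1=\eta,\qquad\sigma_h=\theta_h+\delta_h,\qquad\theta_{h+1}=\sigma_h+\eta.$$
Since $\sum_hh^{-2}<2$, we have $\sigma_h\le H\eta+1/(2w)=1/w$ for all $h\le H$. The remaining parameters are
$$g_h=\lceil4w/h^2\rceil,\qquad j_1=4wD,\quad z_1=n,\qquad j_h=g_h,\quad z_h=16^{1-h}n/D\quad(h\ge2),$$
$$v_h=\frac{h^816^{1-h}Ka}D,\qquad\Lambda_h=16Kh^8,\qquad\tau_h=\frac1{h^4\Lambda_h},\qquad p_h=a\tau_h^2.$$
Here $v_h$ will bound the value of a container at level $h$, and $p_h$ the value of a member of $\mathcal R$ created there. Substitution gives
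$$\frac{nv_h}{z_{h+1}}=\Lambda_ha,\qquad\frac{z_h}{j_hv_h}\le\frac\ell{4wh^6},\qquad v_h\le p_h,\tag{5}$$
where the last inequality uses the first condition on $C_0$.

**Zones.** A *zone* of level $h$ is a set $Z\subseteq[n]$ together with a size estimate $\zeta\ge z_h$ and a label $\tau\in(0,1]$. The elements of a zone are never listed. A zone is stored as a Boolean combination of spans, and membership is tested by queries when needed. The algorithm appears in Figure 2.

> **Algorithm Cover$(w,K,a)$**
>
> Set $A_1=\emptyset$ and $\mathcal R=\{\emptyset\}$. The only zone of level 1 is $([n],n,1)$. For $h=1,\dots,H$:
>
> 1. For each zone $(Z,\zeta,\tau)$ of level $h$, put $m=4h^2\tau$, $b=v_h/(8m)$ and $t=\lceil bn/\zeta\rceil$, and run $\mathrm{Containers}(A_h,Z;j_h,t,g_h,m)$. Let $Y_1,\dots,Y_{N_h}$ be all the resulting containers.
> 2. If $h=H$, return $A=A_H\cup Y_1\cup\dots\cup Y_{N_H}$ and $\mathcal R$.
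> 3. For $\nu=1,\dots,N_h$, create one zone of level $h+1$ as follows.
>    - Let $Z_\nu$ be $\mathrm{sp}_{\sigma_h}(A_h\cup Y_\nu)$ minus all sets $Z_{\nu'}$ with $\nu'<\nu$ and $\nu'$ large.
>    - Draw $\lceil100n\ln n/z_{h+1}\rceil$ independent uniform elements of $[n]$, and let $\varphi$ be the fraction that lie in $Z_\nu$. Set $\zeta_\nu=\max\{z_{h+1},2\varphi n\}$.
>    - If $\zeta_\nu>z_{h+1}$, call $\nu$ *large* and give the zone the label $\tau_h$. Otherwise call $\nu$ *small* and use the label of the zone that produced $Y_\nu$.
> 4. Select each large $\nu$ independently with probability $\pi_\nu=\min\{1,\ \zeta_\nu/(h^2\Lambda_hz_{h+1})\}$. Let $A_{h+1}$ be the union of $A_h$ and the selected containers.
> 5. Divide the containers with large indices into groups of size $\lfloor p_h/v_h\rfloor$, with at most one smaller group. Add the union of each group to $\mathcal R$.

Figure 2: The algorithm of Proposition 5.

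Let $\mathcal G$ be the event that every block has at most $4b$ elements, for the $b$ of its zone, and that every estimate in Step 3 satisfies
$$|Z_\nu|\le\zeta_\nu\le\max\{z_{h+1},4|Z_\nu|\}.\tag{6}$$
The next lemma collects routine estimates. Its proof is in Appendix A.1.

**Lemma 8** *If $\gamma$ is small enough and $n_0$ is large enough, then Cover runs in polynomial time and makes at most $n$ queries. Also $N_Hv_H\le a$ and $\Pr[\mathcal G]\ge9/10$. When $\mathcal G$ occurs:*

*(a) every container $Y$ of level $h$ has $f(Y\mid A_h)\le v_h$;*

*(b) at every level $h<H$, we have $\sum_{\nu\text{ large}}\zeta_\nu\le4n$;*

*(c) $|\mathcal R|\le1+\sum_{h<H}(1+8h^8\Lambda_h^3)=O(K^3H^{33})$.*

If the bound in (c) is exceeded, we replace $\mathcal R$ by $\{\emptyset\}$. Thus that bound holds in every execution.

### 4.4 Proof of Proposition 5

Fix $T$ with $f(T)\le1$, and let $X_0=\mathrm{sp}_\eta(T)$. We follow the execution and build $\mathcal R'$, starting from $\{\emptyset\}$. Call an element *covered* if it lies in $\mathrm{sp}_{1/w}(A\cup R)$ for the final $A$ and some $R\in\mathcal R'$. Along the way we declare some elements *lost*.

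A *part* of level $h$ is a pair $(X,u)$ attached to a zone $(Z,\zeta,\tau)$ of that level, such that
$$X\subseteq Z,\qquad u\le\tau,\qquad X\text{ is }(u,\theta_h)\text{-thin over }A_h.$$
Its *weight* is $u\tau\zeta/z_h$. We shall define a collection of parts at each level, depending only on the random choices of earlier levels. Let $\Phi_h$ be their total weight.

We maintain the following invariant: at the start of each level, every element of $X_0$ has been declared lost, has been shown to be covered, or lies in one of the current parts. At level 1 we take the single part $(X_0,1)$, so $\Phi_1=1$.

**Step 1: Assigning containers.** For each part $(X,u)$ of level $h$, choose a container $Y_\nu$ of its zone that minimizes $|X\setminus\mathrm{sp}_{\sigma_h}(A_h\cup Y_\nu)|$. Declare the elements of this difference lost.

Lemma 6(b) applies. Indeed, $u\sigma_h/\delta_h\le4h^2\tau=m$. Also $u/\delta_1\le4w=g_1$ at level 1, and $j_h=g_h$ at later levels. Using $t\ge bn/\zeta$ and (5), the expected number of elements lost from this part, given the earlier levels, is at most
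$$\frac{u\zeta}{\delta_hj_hb}=128wh^4\cdot\frac{z_h}{j_hv_h}\cdot\frac{u\tau\zeta}{z_h}\le\frac{32\ell}{h^2}\cdot\frac{u\tau\zeta}{z_h}.\tag{7}$$

If $h=H$, all other elements of $X$ are covered, because $A_H\cup Y_\nu\subseteq A$. If $h<H$, each of them lies in $Z_\nu$ or in some $Z_{\nu'}$ with $\nu'$ large. The next two steps account for these elements.

**Step 2: Small zones.** If the index $\nu$ chosen for $(X,u)$ is small, attach the part $(X\cap Z_\nu,u)$ to the zone $Z_\nu$. The label is unchanged and thinness is preserved, so this is a valid part. Its weight is $u\tau$, since $\zeta_\nu=z_{h+1}$. This is at most the weight of $(X,u)$, since $\zeta\ge z_h$. These parts therefore contribute at most $\Phi_h$ to $\Phi_{h+1}$.

**Step 3: Large zones.** Condition on everything before the random selection at level $h$. Apply Lemma 7 to $A_h$, $T$ and the containers with large indices, obtaining numbers $u_\nu$. For each large $\nu$ we deal with all of $X_0\cap Z_\nu$.

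*Case 1: $\nu$ is selected.* Then $Y_\nu\subseteq A$, so $Z_\nu$ is covered.

*Case 2: $\nu$ is not selected and $u_\nu>\tau_h$.* Add to $\mathcal R'$ the union of the group containing $Y_\nu$. Again $Z_\nu$ is covered.

*Case 3: $\nu$ is not selected and $u_\nu\le\tau_h$.* Attach the part $(X_0\cap Z_\nu,u_\nu)$ to the zone $Z_\nu$. By Lemma 7 this set is $(u_\nu,\theta_{h+1})$-thin over $A_{h+1}$, so the part is valid.

This restores the invariant. An index that is not selected has $\pi_\nu<1$, and hence $\pi_\nu=\zeta_\nu/(h^2\Lambda_hz_{h+1})$. Lemma 7 and $f(T)\le1$ now give
$$\mathrm E\Big[\sum_{\nu\text{ large, not selected}}\frac{u_\nu\zeta_\nu}{z_{h+1}}\Big]\le h^2\Lambda_h.\tag{8}$$
So the parts from Case 3 have expected total weight at most $\tau_hh^2\Lambda_h=h^{-2}$. Each index in Case 2 contributes more than $\tau_h$ to the sum in (8), so the expected number of such indices is at most $h^2\Lambda_h/\tau_h$.

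**Step 4: Summing over the levels.** We have shown that $\mathrm E[\Phi_{h+1}]\le\mathrm E[\Phi_h]+h^{-2}$. Hence $\mathrm E[\Phi_h]\le3$ for all $h$. By (7), the expected number of lost elements is at most $\sum_h96\ell/h^2\le200\ell$. None of these bounds is conditioned on $\mathcal G$. At the end, every element of $X_0$ is lost or covered.

Let $\Gamma$ equal $f(A)+\sum_{R\in\mathcal R'}f(R\mid A)$ if $\mathcal G$ occurs, and $0$ otherwise. By Lemma 8(a) and (P1), it suffices to bound three contributions to $\Gamma$.

- A container selected at level $h$ contributes at most $v_h$. Whether $\sum_{\nu\text{ large}}\zeta_\nu\le4n$ is decided before the selection, and $\Gamma=0$ if this inequality fails. By (5), the expected contribution of the level is at most $4nv_h/(h^2\Lambda_hz_{h+1})=4a/h^2$.
- An index in Case 2 at level $h$ contributes at most $p_h$. The expected contribution of the level is at most $p_hh^2\Lambda_h/\tau_h=a/h^2$.
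- The containers of level $H$ contribute at most $N_Hv_H\le a$.

Thus $\mathrm E[\Gamma]\le11a$. By Markov's inequality, $\Gamma>55a$ with probability at most $1/5$, and more than $1000\ell$ elements are lost with probability at most $1/5$. The event $\mathcal G$ fails with probability at most $1/10$. Hence (4) holds with probability at least $1/2$. □

## 5 The Optimal Approximation Factor

We may assume that $n$ exceeds a large constant, since Theorem 4 handles the remaining cases. Let $k=2^\rho$ be the largest power of two with $13k\le\gamma\log n$, and let $\beta=\sqrt{n/k}$. Note that $n/\beta=k\beta$.

**Scales.** A *scale* is a number $V=2^e$ with $e\in\mathbb Z$. We query all singletons and define
$$E_V=\{i:V/n<f(i)\le V\}.$$
Each element lies in at most $1+\log n$ of these sets. For each non-empty $E_V$, we run Balance with $\epsilon=1/8$ on the restriction of $f$ to $E_V$. This gives a 2-balanced point $x$, and we store
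$$F_V=\{i\in E_V:x_i\le\beta V/|E_V|\}.$$
If $E_V$ is empty, so is $F_V$. By Lemma 2(b),
$$f(F_V)\le2\beta V.\tag{9}$$
Since $x(S\cap E_V)\le f(S)$, we also have
$$f(S)\le V\quad\Longrightarrow\quad|(S\cap E_V)\setminus F_V|\le|E_V|/\beta.\tag{10}$$
Call $V$ *crowded* if $|E_V|>\beta^2$. There are at most $k(1+\log n)$ crowded scales.

**Tables.** For $0\le r\le\rho$ let
$$s_r=k\beta/4^r,\qquad w_r=k/2^r,\qquad a_r=\beta/2^r,\qquad K_r=8000\cdot8^r.$$
We have $K_r^{w_r}\le2^{(13+3r)k/2^r}\le2^{13k}\le n^\gamma$ and $n^{1/3}\le a_r\le\sqrt n$. So Proposition 5 applies to $(w_r,K_r,a_r)$. Denote its other parameters by $H_r$, $\eta_r$ and $\ell_r$. Then
$$1000\,\ell_r=s_r/8,\qquad s_r/w_r=a_r.\tag{11}$$

For each crowded scale $V$ and each $r<\rho$, we run $\mathrm{Cover}(w_r,K_r,a_r)$ on the function $f_V=f/V$, independently $\lceil(2/\eta_r+2)\log n\rceil$ times. For each output $(A,\mathcal R)$, we query $f(A\cup R)$ and $f(A\cup R\cup\{i\})$ for all $R\in\mathcal R$ and $i\in[n]$. The output together with these values is a *table* for $(V,r)$. No further queries are made.

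Below, spans at scale $V$ are taken with respect to $f_V$. Let $\mathcal E$ be the following event: for every crowded $V$, every $r<\rho$, and every $T$ with $f_V(T)\le1$ and $|T|\le1/\eta_r$, some table for $(V,r)$ has a subfamily satisfying (4). For each pair $(V,r)$ there are at most $n^{2/\eta_r}$ such sets $T$. Each of them fails for all tables with probability at most $n^{-2/\eta_r-2}$. There are fewer than $n$ pairs, so $\Pr[\mathcal E]\ge1-1/n$.

**Lemma 9** *Let $V$ be crowded, let $r<\rho$ and let $|S_r|\le s_r$. A polynomial-time procedure that uses only the tables either fails or returns a set $S_{r+1}\subseteq S_r$ with*
$$|S_{r+1}|\le s_{r+1}\qquad\text{and}\qquad f_V(S_r\setminus S_{r+1})\le500a_r.$$
*If $\mathcal E$ occurs and $f_V(S_r)\le1$, the procedure does not fail.*

**Proof.** We try each table $(A,\mathcal R)$ for $(V,r)$ that has $f_V(A)\le55a_r$. Start with $U=S_r$, and write $U_R=U\cap\mathrm{sp}_{1/w_r}(A\cup R)$. While $|U|>s_r/4$, look for $R\in\mathcal R$ with
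$$U_R\ne\emptyset\qquad\text{and}\qquad f_V(R\mid A)\le440a_r|U_R|/s_r,\tag{12}$$
and delete $U_R$ from $U$. If there is no such $R$, abandon the table. If the loop finishes, return $S_{r+1}=U$. The procedure fails if no table leads to a return.

Suppose that the procedure returns. The deleted sets are disjoint subsets of $S_r$, so the chosen sets $R$ satisfy $\sum f_V(R\mid A)\le440a_r$. Every deleted element has marginal value at most $1/w_r$ over the union of $A$ and the chosen sets. By (P2) and (11),
$$f_V(S_r\setminus S_{r+1})\le55a_r+440a_r+s_r/w_r\le500a_r.$$

Now assume $\mathcal E$ and $f_V(S_r)\le1$. Starting from $T=\emptyset$, add elements of $S_r\setminus\mathrm{sp}_{\eta_r}(T)$ to $T$ one at a time until none is left. Then $f_V(T)\le1$, $|T|\le1/\eta_r$ and $S_r\subseteq\mathrm{sp}_{\eta_r}(T)$.

Take a table and a subfamily $\mathcal R'$ that satisfy (4) for this $T$. As long as $|U|>s_r/4$, Eqs. (4) and (11) give
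$$\sum_{R\in\mathcal R'}|U_R|>s_r/8,\qquad\sum_{R\in\mathcal R'}f_V(R\mid A)\le55a_r.$$
By averaging, some $R\in\mathcal R'$ satisfies (12). So this table is not abandoned. □

**Testing a set at one scale.** Let $S\subseteq[n]$, and let $V$ be a scale with $V\ge f(i)$ for all $i\in S$. Put $S_0=(S\cap E_V)\setminus F_V$. The test rejects if $|S_0|>|E_V|/\beta$. Otherwise it accepts if $V$ is not crowded. If $V$ is crowded, then $|S_0|\le n/\beta=s_0$. In that case the test applies Lemma 9 for $r=0,\dots,\rho-1$ and accepts if no application fails.

By (10) and Lemma 9,
$$\text{if }\mathcal E\text{ occurs and }f(S)\le V,\text{ then the test accepts.}\tag{13}$$

Conversely, suppose that the test accepts. Elements of $S\setminus E_V$ have value at most $V/n$ each, so $f(S\setminus E_V)\le V$. If $V$ is not crowded, then $|S_0|\le\beta$, and so $f(S_0)\le\beta V$. If $V$ is crowded, then $|S_\rho|\le s_\rho\le\beta$, and so
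$$f(S_0)\le\Big(\beta+\sum_{r<\rho}500a_r\Big)V\le1001\beta V.$$
Adding (9), we conclude that
$$\text{if the test accepts, then }f(S)\le1004\beta V.\tag{14}$$

**The function $\hat f$.** If $S$ has no element of positive value, set $\hat f(S)=0$. Otherwise let $M=\max_{i\in S}f(i)$, so that $M\le f(S)\le nM$. Run the test at all scales $V$ with $M\le V<2nM$. Set $\hat f(S)=V/2$ for the smallest accepting scale $V$. If none accepts, set $\hat f(S)=nM$.

**Theorem 10** *There is a randomized polynomial-time algorithm that makes $O(n\log^{38}n)$ queries to a monotone submodular function $f$ and outputs a function $\hat f$ that can be evaluated in polynomial time. With probability at least $1-1/n$,*
$$\hat f(S)\ \le\ f(S)\ \le\ O\big(\sqrt{n/\log n}\big)\cdot\hat f(S)\qquad\text{for all }S\subseteq[n].$$

**Proof.** By (14), we always have $f(S)\le2008\beta\hat f(S)$, and $\beta=O(\sqrt{n/\log n})$.

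Suppose that $\mathcal E$ occurs and $f(S)>0$. The scale $V$ with $f(S)\le V<2f(S)$ is among those tested, and it accepts by (13). Hence $\hat f(S)\le V/2<f(S)$.

It remains to count queries. Since $\sum_V|E_V|=O(n\log n)$, the calls to Balance use $O(n\log^4n)$ queries. One table for $(V,r)$ costs $O(nK_r^3H_r^{33})$ queries, and there are $O(w_rH_r\log n)$ such tables. We have $K_r^3=O(2^{9r})$ and $H_r=O((r+1)k/2^r)$. So one crowded scale costs
$$O\Big(nk^{35}\log n\sum_{r\ge0}(r+1)^{34}2^{-26r}\Big)=O(n\log^{36}n)$$
queries. There are $O(\log^2n)$ crowded scales. □

## 6 Lower Bounds

Svitkina and Fleischer [16] proved that no algorithm with polynomially many queries, even a randomized one, approximates every monotone submodular function everywhere within $o(\sqrt{n/\log n})$. Hence the factor in Theorem 10 is optimal up to a constant. The other optimality claims in Section 1.2 follow from two elementary observations.

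**Proposition 11** *(a) An algorithm that achieves any finite factor with probability at least $1/2$ makes at least $n-1$ queries in the worst case.*

*(b) No root-linear function approximates $f(S)=\min\{1,|S|\}$ within a factor less than $\sqrt n$.*

**Proof.** For (a), choose $Z\subseteq[n]$ uniformly and let $f(S)=\min\{1,|S\cap Z|\}$. A correct output determines $Z=\{i:\hat f(i)>0\}$. Every answer is $0$ or $1$. So, for each setting of its random choices, an algorithm with $Q$ queries has at most $2^Q$ possible outputs. It therefore succeeds with probability at most $2^{Q-n}$.

For (b), the inequality $\hat f([n])\le1$ forces $c_i\le1/n$ for some $i$. Then $\hat f(i)\le1/\sqrt n$, while $f(i)=1$. □

## 7 An Application

In non-uniform submodular load balancing we are given monotone submodular functions $f_1,\dots,f_m$. The goal is a partition $V_1,\dots,V_m$ of $[n]$ that minimizes $\max_jf_j(V_j)$. The factors $O(\sqrt n\log n)$ and $O(\sqrt{n\log n})$ were obtained in [8] and [16], respectively.

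We apply the reduction of [8], with Theorem 4 supplying a root-linear $\hat f_j$ for each $f_j$. Minimizing $\max_j\hat f_j(V_j)^2$ is makespan minimization on unrelated machines, which has a deterministic polynomial-time 2-approximation [13]. Taking square roots, we obtain a deterministic $(1+\epsilon)\sqrt{2n}$-approximation. For fixed $\epsilon>0$ it uses $O(mn\log^3n)$ queries.

## A Appendix

### A.1 Proof of Lemma 8

**The number of containers.** By Lemma 6(a),
$$N_1=\binom{4wD+8w}{8w}\le\big(e(D+2)/2\big)^{8w}\le(2D)^{8w}.$$
Level $h\ge2$ has $N_{h-1}$ zones, and each produces $\binom{3g_h}{2g_h}\le8^{g_h}$ containers. Since $g_2+\dots+g_h\le4w+h$,
$$N_h\le(2D)^{8w}8^{4w+h}\le(8D)^{8w}8^h\le2^{H/2}8^h.$$
Hence $N_Hv_H\le16H^82^{-H/2}Ka/D\le a$, by the second condition on $C_0$.

**Queries and time.** All implied constants in this paragraph are absolute. The numbers $K$, $D$ and $w$ are at most $2^H$. Therefore $N_h$, $j_h$, $n/z_h$ and the reciprocal of every label are at most $2^{O(H)}$. It follows that every zone has
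$$a2^{-O(H)}\le b\le a2^{O(H)},\qquad t\le a2^{O(H)}.$$
So the algorithm draws $(a+\log n)2^{O(H)}$ elements in total. Testing whether a drawn element lies in a zone of level $h+1$ takes at most $2N_h$ queries. Building the containers takes at most two queries for each pair of a container and a drawn element. The number of queries is thus $(a+\log n)2^{O(H)}$ in every execution.

Now $H=O(w\log K)$ and $K^w\le n^\gamma$, so $2^{O(H)}\le n^{O(\gamma)}$. Recall that $n^{1/3}\le a\le\sqrt n$. For small enough $\gamma$ and large enough $n$, the number of queries is therefore at most $n$, the total number of blocks and zones is at most $n$, and $b\ge n^{1/4}$ for every zone. The same counts show that the running time is polynomial.

**The probability of $\mathcal G$.** Consider one estimate in Step 3, conditioned on all earlier choices. Write $z=z_{h+1}$.

If $|Z_\nu|\ge z/4$, the expected number of draws in $Z_\nu$ is at least $25\ln n$. By (P5), we have $|Z_\nu|/2\le\varphi n\le2|Z_\nu|$ except with probability at most $2n^{-3}$.

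If $|Z_\nu|<z/4$, apply the first bound in (P5) with $\mu$ equal to $z/(4n)$ times the number of draws. It gives $\varphi n\le z/2$, and hence $\zeta_\nu=z$, except with probability at most $n^{-3}$.

In either case (6) fails with probability at most $2n^{-3}$.

Next consider a block of a zone with $|Z|\le\zeta$. The expected number of its draws that fall in $Z$ is $t|Z|/n\le b+1\le2b$. By (P5), the block has more than $4b$ elements with probability at most $e^{-2b/3}\le n^{-3}$. A union bound over all estimates and blocks gives $\Pr[\mathcal G]\ge9/10$.

**Consequences of $\mathcal G$.** By Lemma 6(a), each container of level $h$ has $f(Y\mid A_h)\le2m\cdot4b=v_h$. This proves (a).

The sets $Z_\nu$ with $\nu$ large are disjoint by construction, and (6) gives $\zeta_\nu\le4|Z_\nu|$ for each of them. This proves (b).

By (b) and (5), level $h$ has at most $4n/z_{h+1}=4\Lambda_ha/v_h$ large indices. Since $p_h\ge v_h$, a full group has at least $p_h/(2v_h)$ members. The level therefore adds at most $1+8\Lambda_ha/p_h=1+8h^8\Lambda_h^3$ sets to $\mathcal R$. This proves (c). □
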